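# MAXIMUM PRINCIPLE FOR THE GENERAL OPTIMAL CONTROL PROBLEM WITH A NONCOMPACT OPERATOR

Claude

*Autonomous unpublished manuscript*

*We prove a maximum principle, in integral form, for constrained problems with the equation $x=a+Af(x,w,t)$ and a bounded nonconvex control set. The linear operator $A$ need not be compact or have any special structure. The data are smooth in $x$, and the equation satisfies a contraction condition in $L_2$ and $L_p$, where $p\ge4$, or $p>2$ if $f$ is affine in $x$. Both bounds on $p$ are sharp.*

## INTRODUCTION

The maximum principle [2, 3] asserts something that one expects only in convex problems: a single tuple of Lagrange multipliers serves for all spike variations. Dmitruk [1], following a scheme of Milyutin, showed where this convexity comes from in the general problem with ordinary differential equations. Rapid switching produces sliding modes, and sliding modes obey the convexified equation. His approximation theorem [1, Theorem 2] works because integration is a compact operator, which turns weak convergence of controls into strong convergence of states. Lemmas of Lyapunov type play the same role for evolution and Volterra equations [4–6].

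Many systems lack this compactness. Examples are equations of neutral type, elliptic equations controlled in the leading coefficients, and stochastic equations with controlled noise. For them the convexified equation is wrong, and Pontryagin's maximum condition is in general false (for neutral systems see [7]). Substitutes have been found class by class, by computing the effect of a spike of a special form. This was done by Lurie and Raitums for elliptic equations [8, 9], by Peng for diffusions [10], by Tang and Li for jumps [11], and more recently for stochastic Volterra equations [12, 13]. Abstract multiplier rules, such as Fattorini's [14], also need such a computation, since one must know which variations persist at neighboring controls.

Is the common multiplier a product of these computations, or is it a general fact? It is not automatic, as problems in discrete time show. We prove that it is a general fact, and that a little extra integrability can replace compactness altogether.

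Under the smoothness and contraction assumptions stated above, our main result (Theorem 1) is as follows. At a local minimum $w^0$ there is a normalized multiplier whose Lagrange function $L$ satisfies

$$L(w)\ge L(w^0)-o\big(\operatorname{mes}\{w\ne w^0\}\big)$$

for all controls $w$ that coincide with $w^0$ on an exceptional set. This set can be chosen of arbitrarily small measure. The spikes may have any shape, their parts may interact, and their effect need not have an asymptotic expansion. The condition is also equivalent to the absence of first-order controllability outside suitable small sets.

The exceptional set cannot be dropped, and neither bound on $p$ can be lowered (Theorem 2). If the operators have limits under dilation, the condition yields a pointwise inequality (Theorem 3). We write this inequality out for neutral equations and for linear elliptic systems with coefficients of arbitrary contrast.

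The argument consists of the following steps:

a) an exact formula for the increment;

b) Lemma 2, by which the sum of the effects of spikes over a partition is continuous in the base control, uniformly over all partitions;

c) construction of the multiplier;

d) removal of the exceptional set;

e) passage to a pointwise condition.

The new step is b), which takes the place of the approximation theorem. It uses the square function inequality of Marcinkiewicz and Zygmund [15]. Step c) is the penalization method of Ekeland and Clarke [16, 17]. Step d) is the exhaustion argument from Nikishin's theorem [18]. The freezing of coefficients in e) follows the ideas of Morrey [19] and Simonenko [20].

Our constraints include phase constraints for ordinary and neutral equations, and constraints on expectations at every instant for stochastic equations. Pure pointwise constraints on a noncompact component of the state are not covered. Mixed constraints are treated in Sec. 7, under linear independence of the active gradients and bounded dependence on the state. Thus, for ordinary differential equations, our assumptions are stronger than those of [1].

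## 1. THE MAIN PROBLEM

Let $T$ be a space with a finite nonatomic measure, denoted by $\operatorname{mes}$ or $dt$. A *control* is a measurable function with $w(t)\in W(t)$ a.e. The sets $W(t)$ are arbitrary subsets of a fixed Euclidean ball.

**Problem P:**

$$x=a+Af(x,w,t),\tag{1}$$

$$y_s=b_s+B_sf(x,w,t),\qquad J_s(w)=\int_TF_s(y_s,w,t)\,dt,\quad s\in S,\tag{2}$$

$$J_0(w)\to\min,\qquad J_s(w)\le0\ \ (s\in S_1\setminus\{0\}),\qquad J_s(w)=0\ \ (s\in S_2).\tag{3}$$

Here $x$, $y_s$, $f$ are vector functions of fixed finite dimensions. The linear operators $A$, $B_s$ act on the function $t\mapsto f(x(t),w(t),t)$. The set $S$ is the disjoint union of a compact metric space $S_1$, with an isolated point $0$, and a finite set $S_2$. We write $\|\cdot\|_q$ for norms of functions and operators in $L_q$.

**Assumptions.** There is a finite $p>2$ for which the following hold.

A1) The functions $f$, $F_s$ are jointly measurable and three times continuously differentiable in the first argument, and $|f_x|\le k$. Their second and third derivatives in that argument are uniformly bounded, and so are $f(0,w,t)$, $F_s(0,w,t)$, $F_{sy}(0,w,t)$. *Either $p\ge4$, or $f$ is affine in $x$.*

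A2) The operators $A$, $B_s$ are bounded in $L_2$ and in $L_p$, and $a,b_s\in L_p$. The bounds are uniform in $s$.

A3) $k\|A\|_2<1$ and $k\sqrt{p-1}\,\|A\|_p<1$.

A4) As $s'\to s$, we have $b_{s'}\to b_s$ in $L_2$, $B_{s'}\to B_s$ in the norm of operators $L_\infty\to L_2$, and $B_{s'}^*z\to B_s^*z$ in $L_2$ for every $z\in L_2$. The value and gradient of $F_{s'}-F_s$ at $y=0$, and its Hessian at all $y$, tend to zero uniformly.

Assumption A4 is void for finite $S$. By truncating functions at a high level, we see that it also gives $B_{s'}\to B_s$ in the norm $L_p\to L_2$.

It suffices to check A3 after multiplying the measure by a weight bounded above and away from zero. Indeed, A3 is used only to solve equations by contraction and to absorb terms, and both can be done in an equivalent norm.

For many causal systems A3 is therefore no restriction. On a finite time interval, the weight $e^{-\beta t}$ with large $\beta$ makes the norms of integration and of a fixed delay arbitrarily small. The same holds for the integral with respect to a martingale $M$ with bounded jumps and $d\langle M\rangle\le C\,dt$. In that case $T$ is the product of time and the probability space, with the predictable $\sigma$-algebra, and one uses the inequality $\mathsf E|\int_0^tz\,dM|^q\le C\,\mathsf E\int_0^t|z|^qd\tau$, $q\ge2$.

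A phase constraint $\Phi(x(s),s)\le0$ for an ordinary equation is obtained by letting $B_sz$ be the constant function $\int_0^sz\,dt$.

The controls form a complete metric space under $d(w,v)=\operatorname{mes}\{w\ne v\}$. By a *local minimum* we mean a local minimum in this metric. Every Pontryagin minimum in the sense of [1] is a local minimum.

## 2. THE CONJUGATE EQUATION. FORMULA FOR THE INCREMENT

By A3, for every control $w$ equation (1) has a unique solution in $L_2$, and this solution lies in $L_p$. The conjugate equation

$$\psi_s=A^*\big(f_x(x,w,t)^{\top}\psi_s\big)-B_s^*F_{sy}(y_s,w,t)\tag{4}$$

likewise has a unique solution in $L_2$. Below, $C$ denotes constants that depend only on the data.

**LEMMA 1.** The functions $x$, $f(x,w,t)$, $y_s$ are bounded in $L_p$, and $\psi_s$ is bounded in $L_2$, uniformly in $(s,w)$. All four depend continuously on $(s,w)$ in the $L_2$ norm. The function $J_s(w)$ is uniformly continuous in $(s,w)$.

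*Proof.* The bounds follow from A1–A3. Mark the objects belonging to $(s',w')$ by primes, and put $N=\{w\ne w'\}$. Then

$$|f'-f|\le k|A(f'-f)|+C(1+|x|)\chi_N .$$

By A3 and Hölder's inequality, $\|f'-f\|_2\le C(\operatorname{mes}N)^{1/2-1/p}$. With A4, this gives uniform continuity of $x$ and $y_s$ in $L_2$. Since $F_s$ grows at most quadratically, $F_{sy}$ grows at most linearly, and $p>2$, it follows that $J_s(w)$ and $F_{sy}(y_s,w,t)\in L_2$ are uniformly continuous.

Now fix $(s,w)$ and let $(s',w')\to(s,w)$. We have

$$\psi'-\psi=A^*f_x'^{\top}(\psi'-\psi)+A^*(f_x'-f_x)^{\top}\psi-(B_{s'}^*F_y'-B_s^*F_y).$$

The difference $f'_x-f_x$ is bounded and tends to zero in measure. Hence the last two terms tend to zero in $L_2$, and the first is absorbed by A3. Q.E.D.

For $h=f$ or $h=F_s$, let $y$ stand for $x$ or $y_s$ respectively. Define the remainder at the base control $w$ by

$$r_h(t,\eta,v)=h(y(t)+\eta,v,t)-h(y(t),w(t),t)-h_y(y(t),w(t),t)\eta .$$

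Let $\tilde w$ be another control, and let $\varphi$, $\xi=A\varphi$, $\eta_s=B_s\varphi$ be the resulting increments of $f$, $x$, $y_s$. By (4),

$$\int F_{sy}\cdot B_s\varphi\,dt=\int\psi_s\cdot(f_x\xi-\varphi)\,dt=-\int\psi_s\cdot r_f(t,\xi,\tilde w)\,dt .$$

This gives the exact formula

$$J_s(\tilde w)-J_s(w)=\int_T\big(r_{F_s}(t,\eta_s,\tilde w)-\psi_s\cdot r_f(t,\xi,\tilde w)\big)\,dt.\tag{5}$$

Without compactness, the terms of (5) that contain $\xi$ and $\eta_s$ are not negligible. For a single spike they can also be very sensitive to the base control. We now show that this sensitivity disappears on summation.

## 3. LEMMA ON SUMS OVER PARTITIONS

Let $\pi$ be a finite measurable partition of $T$, and put $|\pi|=\max_{e\in\pi}\operatorname{mes}e$. Given controls $w$ and $v$, let $w_e$ equal $v$ on $e$ and $w$ elsewhere. Put

$$D_s(w,v,\pi)=\sum_{e\in\pi}\big(J_s(w_e)-J_s(w)\big).$$

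Each spike is applied separately to the same base control $w$.

**LEMMA 2.** a) For all $s,w,v,\pi$ we have $\sum_{e\in\pi}|J_s(w_e)-J_s(w)|\le C$.

b) Let $s_n\to s$, $d(w_n,w)\to0$, $d(v_n',v_n)\to0$, and let the partitions $\pi_n$ be arbitrary. Then

$$D_{s_n}(w_n,v_n',\pi_n)-D_s(w,v_n,\pi_n)\to0 .$$

*Proof.* For a finite family of vector functions $z=(z_e)$, write $[z]=(\sum_e|z_e|^2)^{1/2}$. For independent random signs $\epsilon_e$ and $q\ge2$, Khinchin's inequality with Bonami's constant [21] gives, at each point,

$$[z]\le\Big(\mathsf E\Big|\sum\epsilon_ez_e\Big|^q\Big)^{1/q}\le\sqrt{q-1}\,[z].$$

(The vector case follows from the scalar case by Minkowski's inequality.) Apply a linear operator $R:L_q\to L_{\tilde q}$, where $\tilde q=q$ or $\tilde q=2$, to $\sum\epsilon_ez_e$ and average. We obtain

$$\|[Rz]\|_{\tilde q}\le\sqrt{q-1}\,\|R\|\,\|[z]\|_q.\tag{6}$$

Let $\varphi_e$, $\xi_e=A\varphi_e$, $\eta_e=B_s\varphi_e$ be the increments produced by $w_e$. Then

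$$|\varphi_e|\le k|\xi_e|+C(1+|x|)\chi_e.$$

The sets $e$ are disjoint, so $[\varphi]\le k[A\varphi]+C(1+|x|)$. By (6) and A3,

$$\|[\varphi]\|_p+\|[\xi]\|_p+\|[\eta]\|_p\le C.\tag{7}$$

Summing (5), we get

$$D_s(w,v,\pi)=\int_T(R_F-\psi_s\cdot R_f)\,dt,\tag{8}$$

where $R_F=\sum_er_{F_s}(t,\eta_e,w_e)$ and $R_f=\sum_er_f(t,\xi_e,w_e)$. At a point of the cell $e_0$, Taylor's formula gives

$$R_F=F_s(y+\eta_{e_0},v)-F_s(y+\eta_{e_0},w)+\sum_e\int_0^1(1-\theta)F_{syy}(y+\theta\eta_e,w)(\eta_e,\eta_e)\,d\theta,\tag{9}$$

and similarly for $R_f$. Hence

$$|R_F|\le C(1+|y|^2+[\eta]^2),\qquad|R_f|\le C(1+|x|+[\xi]+[\xi]^2).$$

The last term is absent when $f$ is affine. By (7) and A1, $R_F$ is bounded in $L_{p/2}$ and $R_f$ is bounded in $L_2$. Thus $|D_s|\le C$. We may replace $v$ by $w$ on all cells where the increment has a given sign, and a) follows.

To prove b), omit the index $n$ and mark by primes the objects belonging to $(s_n,w_n,v_n')$. The set $N=\{w'\ne w\}\cup\{v'\ne v\}$ has measure tending to zero. Outside $N$ we have $w_e'=w_e$ for all $e$, and

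$$\begin{aligned}\varphi_e'-\varphi_e={}&f(x'+\xi_e',w_e)-f(x'+\xi_e,w_e)\\&+\int_0^1\big(f_x(x'+\theta\xi_e,w_e)-f_x(x+\theta\xi_e,w_e)\big)\xi_e\,d\theta\\&+\big(f(x',w_e)-f(x',w)\big)-\big(f(x,w_e)-f(x,w)\big).\end{aligned}$$

The last line vanishes outside $e$. Therefore, on all of $T$,

$$[\varphi'-\varphi]\le k[A(\varphi'-\varphi)]+C\min(1,|x'-x|)\,[\xi]+2k|x'-x|+([\varphi]+[\varphi'])\chi_N .$$

By (7), Lemma 1, and the inequality $p>2$, the last three terms tend to zero in $L_2$. By A3, so does $[\varphi'-\varphi]$. Hence $[\xi'-\xi]\to0$ in $L_2$. Applying (6) to $B_{s'}-B_s:L_p\to L_2$, we also get $[\eta'-\eta]\to0$ in $L_2$.

Regard the right side of (9) as a function of $y$ and of the family $\eta$, with the norm $|y|+[\eta]$. It is Lipschitz on bounded sets, with a constant independent of $t$, $w$, $v$ and of the number of cells. Replacing $F_s$ by $F_{s'}$ changes it by at most $o(1)(1+|y|^2+[\eta]^2)$. Consequently $R_F'-R_F\to0$ in measure, and in the same way $R_f'-R_f\to0$ in measure.

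The first difference is bounded in $L_{p/2}$, so it tends to zero in $L_1$. The second is bounded in $L_2$, so it tends to zero weakly in $L_2$. The function $\psi_s$ is fixed, and $\psi'\to\psi_s$ in $L_2$ by Lemma 1. Assertion b) now follows from (8). Q.E.D.

Since $S$ is compact, we obtain the following.

**COROLLARY.** Fix $w$. The functions $s\mapsto D_s(w,v,\pi)$, taken over all $v$ and $\pi$, form a relatively compact subset of $C(S)$. Moreover, $D_s(w',v',\pi)-D_s(w,v,\pi)\to0$ as $d(w',w)+d(v',v)\to0$, uniformly in $s$, $v$, $\pi$.

## 4. GLOBAL MAXIMUM PRINCIPLE

Let $w^0$ satisfy the constraints (3), and let $x^0$, $y_s^0$ be its state and outputs. Subtracting a constant, we assume $J_0(w^0)=0$. From now on $\psi_s$ and $r_h$ are taken at $w^0$. A *variation on $E$* is a control equal to $w^0$ outside $E$.

A *multiplier* is a signed Radon measure $\mu$ on $S$ that satisfies the normalization, sign, and complementary slackness conditions

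$$\|\mu\|=1,\qquad\mu\ge0\ \text{on }S_1,\qquad J_s(w^0)\,d\mu(s)=0.$$

Its Lagrange function is $L(w)=\int J_s(w)\,d\mu$. The function $\psi=\int\psi_s\,d\mu$ solves the conjugate equation

$$\psi=A^*(f_x^\top\psi)-\int_SB_s^*F_{sy}\,d\mu .$$

The Pontryagin function is $H=\psi\cdot f-\int F_s\,d\mu$. For $X=(\xi,(\eta_s))$, define the Weierstrass function

$$\mathcal E(t,X,w)=\psi(t)\cdot r_f(t,\xi,w)-\int_Sr_{F_s}(t,\eta_s,w)\,d\mu .$$

It is the increment of $H$ less the part that is linear in the state. In particular, $\mathcal E(t,0,w)$ is the usual difference $H(w)-H(w^0(t))$. If $X_w$ is the increment of $(x,(y_s))$ produced by a control $w$, then by (5)

$$L(w^0)-L(w)=\int_T\mathcal E(t,X_w(t),w(t))\,dt.\tag{10}$$

**Definition 1.** The control $w^0$ satisfies the *global maximum principle* if there is a multiplier for which

$$\lim_{\delta\to0}\ \sup_{v,\ |\pi|\le\delta}\ \sum_{e\in\pi}\int_T\mathcal E(t,X_{w_e},w_e)\,dt=0.\tag{11}$$

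Here $w_e$ equals $v$ on $e$ and $w^0$ elsewhere.

The supremum is nonnegative, since $v=w^0$ is allowed. If the terms containing $X_{w_e}$ are negligible, (11) says that $\int H(v)\,dt\le\int H(w^0)\,dt$ for every control $v$. This is the classical maximum condition.

**Definition 2.** The problem is *controllable on $E$* at $w^0$ if there is $c>0$ with the following property. For all small $r>0$ and all numbers $z_s$, $s\in S_2$, with $|z_s|\le cr$, some variation $w$ on $E$ satisfies

$$d(w,w^0)\le r,\qquad J_s(w)\le-cr\ \ (s\in S_1),\qquad J_s(w)=z_s\ \ (s\in S_2).\tag{12}$$

Failure of this property is the counterpart of the alternative in [1, Theorem 1]: stationarity, or failure of the Lyusternik condition.

**THEOREM 1.** Under A1–A4 the following are equivalent.

(i) The control $w^0$ satisfies the global maximum principle.

(ii) There are a multiplier and sets $T_1\subset T_2\subset\dots$ with $\operatorname{mes}(T\setminus T_l)\to0$ such that, for each $l$, the variations on $T_l$ satisfy

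$$L(w)\ge L(w^0)-o\big(d(w,w^0)\big).\tag{13}$$

(iii) For every $\varepsilon>0$ there is a set $E$ with $\operatorname{mes}(T\setminus E)<\varepsilon$ on which the problem is not controllable at $w^0$.

Every multiplier satisfying (11) serves in (ii). **All three conditions hold at every local minimum of Problem P.**

We need one more lemma, which uses none of the assumptions A1–A4.

**LEMMA 3** (on the exceptional set). Let $\Psi$ be a real function of the control with $\Psi(w^0)=0$, and let $\theta,\delta>0$. Suppose that $\sum_{e\in\pi}\Psi(w_e)\le\theta^2$ for all $v$ and all $|\pi|\le\delta$. Then there is a set $N$ with $\operatorname{mes}N\le\theta$ such that $\Psi(w)\le\theta\,d(w,w^0)$ for every variation $w$ on $T\setminus N$ with $d(w,w^0)\le\delta$.

*Proof.* Call $w$ bad if $d(w,w^0)\le\delta$ and $\Psi(w)>\theta\,d(w,w^0)$. Its support $\{w\ne w^0\}$ then has positive measure. Take a maximal family of bad controls whose supports are disjoint up to null sets. This family is at most countable. Let $N$ be the union of the supports.

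Any finite subfamily can be glued into one control $v$, equal to $w^0$ elsewhere. Since the measure is nonatomic, the supports of the subfamily can be completed to a partition with $|\pi|\le\delta$. By hypothesis, their total measure is at most $\theta$. Thus $\operatorname{mes}N\le\theta$. By maximality, no variation on $T\setminus N$ is bad. Q.E.D.

*Proof of Theorem 1.* At a local minimum, (12) with $z=0$ has no solution for small $r$. Hence (iii) holds there with $E=T$.

(i) ⇒ (ii). Apply Lemma 3 to $\Psi=L(w^0)-L$ with $\theta=2^{-j}$, choosing $\delta$ by (10) and (11). We obtain sets $N_j$. Put $T_l=T\setminus\bigcup_{j\ge l}N_j$.

(ii) ⇒ (iii). Suppose that the problem is controllable on $T_l$, and take $z_s=-cr\operatorname{sign}\mu(\{s\})$. Then (12) gives $L(w)\le-cr$, whereas $L(w^0)=0$. This contradicts (13).

(iii) ⇒ (i). For each $n$, choose a set $E_n$ with $\operatorname{mes}(T\setminus E_n)<1/n$, a number $r<1/n$, and numbers $|z_s|\le r/n$ such that (12) with $c=1/n$ has no solution among the variations on $E_n$. Put $\varepsilon=r/n$.

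By Lemma 1 there is a finite set $S'\subset S_1$ such that every $J_s$, $s\in S_1$, is uniformly within $\varepsilon$ of some $J_{s'}$, $s'\in S'$. Put

$$\rho_s(w)=(J_s(w)+2\varepsilon)_+\ \ (s\in S'),\qquad\rho_s(w)=J_s(w)-z_s\ \ (s\in S_2),\qquad P=\Big(\sum_s\rho_s^{\,m}\Big)^{1/m}.$$

Here $m\ge4$ is even and so large that the number of terms is at most $2^m$. Then $P(w^0)\le4\varepsilon$. Also $P(w)>0$ for every variation on $E_n$ with $d(w,w^0)\le r$, since a zero of $P$ would solve (12).

Apply Ekeland's principle [16] to the continuous nonnegative function $P$ on the complete space of variations on $E_n$. It gives a point $w_n$ of this space with $d(w_n,w^0)\le r$ such that, throughout the space,

$$P(w)\ge P(w_n)-\tfrac4n\,d(w,w_n).\tag{14}$$

Since $P(w_n)>0$, the function $P$ is of class $C^2$ in the finitely many variables $J_s$ near their values at $w_n$. Its gradient has components $\nu_s=(\rho_s/P)^{m-1}$. They satisfy

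$$\sum|\nu_s|\ge\sum|\rho_s/P|^m=1.$$

For $s\in S'$ we have $\nu_s\ge0$, and $\nu_s=0$ unless $J_s(w_n)>-2\varepsilon$. Let $\mu_n$ be the measure with masses $\nu_s/\sum|\nu_s|$.

Take any control $v$, and let $v'$ equal $v$ on $E_n$ and $w^0$ elsewhere. Substitute in (14) the control equal to $v'$ on $e$ and to $w_n$ elsewhere. Expand $P$ to first order and sum over $e\in\pi$. For fixed $n$ and small $|\pi|$, the total Taylor remainder is at most

$$C_n\sum_{s\in S'\cup S_2}\ \sum_{e\in\pi}|\Delta_eJ_s|^2,$$

where $\Delta_eJ_s$ is the increment of $J_s$. By Lemma 2a), $\sum_e|\Delta_eJ_s|\le C$. By Lemma 1, $\max_e|\Delta_eJ_s|\to0$ as $|\pi|\to0$, uniformly in $v$. So the remainder tends to zero, and there is $\delta_n>0$ such that

$$\int_SD_s(w_n,v',\pi)\,d\mu_n\ge-\frac{5\operatorname{mes}T}{n}\qquad\text{for all }v\text{ and all }|\pi|\le\delta_n.\tag{15}$$

Pass to a subsequence along which $\mu_n\to\mu$ weakly-$*$. These measures are nonnegative on $S_1$, and $S_2$ is finite, so $\mu\ge0$ on $S_1$ and $\|\mu\|=1$. Since $J_s(w_n)\to J_s(w^0)$ uniformly in $s$, we get $\int_{S_1}J_s(w^0)\,d\mu\ge0$. The integrand is nonpositive, so $\mu$ is a multiplier.

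By the Corollary, replacing $(w_n,v')$ by $(w^0,v)$ in (15) causes an error that tends to zero as $n\to\infty$, uniformly in $v$ and $\pi$. The same is true when we then replace $\mu_n$ by $\mu$, because weak-$*$ convergence is uniform on compact subsets of $C(S)$. Thus there are $\gamma_n\to0$ such that

$$\int_SD_s(w^0,v,\pi)\,d\mu\ge-\gamma_n\qquad\text{for all }v\text{ and all }|\pi|\le\delta_n .$$

By (10), this is (11). Q.E.D.

## 5. SHARPNESS OF THE RESULT

**THEOREM 2.** There are problems with one inequality constraint and a local minimum $w^0$ of each of the following kinds.

a) A1–A4 hold for every $p$, but no multiplier satisfies (13) for variations on the whole of $T$.

b) The function $f$ is affine and A1–A4 hold with $p=2$, but no multiplier satisfies (13) on any set of positive measure.

c) For a prescribed $p\in(2,4)$, A1–A4 hold apart from the last sentence of A1, but no multiplier satisfies (13) on any set of positive measure.

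By Lemma 3, the global maximum principle fails in cases b) and c).

*Proof.* Let $T=(0,1)$, $W=\{0,1\}$, $w^0=0$, and write $d=d(w,w^0)=\int w\,dt$. Put $\delta_j=2^{-j^2}$ and $\Phi(\sigma)=(1-e^{-\sigma})^2$. In each case we shall minimize $J_0$ subject to $J_1\le0$, where

$$J_i(w)=d-6\sum_{j\ge1,\ j\equiv i\ (\mathrm{mod}\ 2)}\delta_j\Phi(\sigma_j(w)),\qquad0\le\sigma_j(w)\le d/\delta_j .\tag{16}$$

Since $\Phi(\sigma)\le\min(1,\sigma^2)$, the $j$th term of the sum is at most $d\min(\delta_j/d,\ d/\delta_j)$. Because $\delta_{j+1}/\delta_j\to0$, all terms except the one with $\log\delta_j$ nearest to $\log d$ add up to $o(d)$. For small $d>0$, one of $J_0$, $J_1$ is therefore positive. Thus $w^0$ is a local minimum.

Any multiplier has a component $\mu_i\ge1/2$. Suppose that there are controls $w^j$ with

$$d(w^j,w^0)/\delta_j\to1,\qquad\sigma_j(w^j)\to1.\tag{17}$$

Along $j\equiv i$ we then have $\limsup L(w^j)/\delta_j\le1-3\Phi(1)<0$, and (13) fails. It remains to realize (16) and (17).

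a) Take disjoint intervals $I_j$ of lengths $\delta_j$. Let $f=w$ and $A=0$. Let $B_0=B_1$ replace a function by its mean on each $I_j$, and by zero elsewhere. Put $F_i=w-6\Phi(y)$ on the intervals $I_j$ with $j\equiv i$, and $F_i=w$ elsewhere. Here $\Phi$ is modified for $y<0$ so as to have bounded derivatives. Then $\sigma_j$ is the mean of $w$ on $I_j$, and $w^j=\chi_{I_j}$ satisfies (17).

For b) and c), let $G_j$ be a linear map that sends an orthonormal basis of $L_2(T)$ to independent standard Gaussian variables on $I_j$ with normalized measure. Put $\phi(y)=1-2\cos(\sqrt2\,y)+\cos2y$. Since $G_jz$ is Gaussian with variance $\|z\|_2^2$, the mean of $\phi(G_jz)$ over $I_j$ is $\Phi(\|z\|_2^2)$.

b) Let $Q_j$ be averaging over the dyadic intervals of length $\delta_j$, and put $P_j=Q_j-Q_{j-1}$. These are mutually orthogonal projections. Modify example a) by replacing $\Phi(y)$ with $\phi(y)$ and setting

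$$B_iz=\delta_j^{-1/2}G_jP_jz\quad\text{on }I_j.$$

Then $\|B_i\|_2\le1$, and (16) holds with $\sigma_j=\|P_jw\|_2^2/\delta_j$. Let $E$ have positive measure. Intersect $E$ with the dyadic interval of length $\delta_j$ that contains a fixed density point of $E$. The indicators of these sets satisfy (17).

c) Choose $\gamma$ with $p/2<\gamma<2$, and now let $I_j$ have length $\delta_j^\gamma$. Put $f=(Mw,\phi(x))$, $F_i=w-6y$, and

$$Az=M^{-1}\delta_j^{-1/2}G_jz_1\ \text{ on }I_j,\qquad B_iz=\sum_{j\equiv i}\delta_j^{1-\gamma}\int_{I_j}z_2\,dt,$$

with $Az=0$ elsewhere. The operator $A$ is bounded from $L_2$ to $L_p$ because $\sum\delta_j^{\gamma-p/2}<\infty$, and A3 holds for large $M$. The functionals $B_i$ are bounded on $L_2$ because $\sum\delta_j^{2-\gamma}<\infty$. Formula (16) holds with $\sigma_j=d/\delta_j$, so the indicators of any sets of measure $\delta_j$ satisfy (17).

In all three cases $a=b_i=0$. Q.E.D.

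## 6. POINTWISE MAXIMUM CONDITION

Let $T$ be a bounded open subset of $\mathbb R^N$ with Lebesgue measure. Given distinct points $t_1,\dots,t_m\in T$ and $z=(z_1,\dots,z_m)\in L_2(\mathbb R^N)^m$, put

$$(I_\rho z)(t)=\sum_iz_i\big((t-t_i)/\rho\big),\qquad t\in T.$$

**Definition 3.** A bounded operator $\hat A$ on $L_2(\mathbb R^N)^m$ is *tangent* to $A$ at $(t_1,\dots,t_m)$ if, for every $z$,

$$\|AI_\rho z-I_\rho\hat Az\|_2=o(\rho^{N/2})\quad\text{as }\rho\to0.$$

Tangent operators respect sums and products. A compact operator has tangent operator zero, since $\rho^{-N/2}I_\rho z\to0$ weakly.

Fix a countable family of controls $v_0=w^0,v_1,v_2,\dots$. A *cell control* is a tuple $\hat w_i(\tau)=v_{j_i(\tau)}(t_i)$, $\tau\in\mathbb R^N$. The indices $j_i(\tau)$ are measurable, take finitely many values, and vanish outside a ball. The *cell equation* is

$$\hat\varphi_i=f(x^0(t_i)+\hat\xi_i,\hat w_i,t_i)-f(x^0(t_i),w^0(t_i),t_i),\qquad\hat\xi=\hat A\hat\varphi.\tag{18}$$

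**THEOREM 3.** Let A1–A4 hold, and let the multiplier $\mu$ satisfy (11). There is a null set with the following property. Suppose that $t_1,\dots,t_m$ lie outside it and that $A$ and all $B_s$ have tangent operators at this tuple. Then, for every cell control and every $L_2$-solution of (18),

$$\sum_{i=1}^m\int_{\mathbb R^N}\mathcal E\big(t_i,\hat X_i(\tau),\hat w_i(\tau)\big)\,d\tau\le0,\qquad\hat X=(\hat A\hat\varphi,(\hat B_s\hat\varphi)).\tag{19}$$

*Proof.* Regard $X=(\xi,(\eta_s))$ as an element of the separable Hilbert space with norm $|X|^2=|\xi|^2+\int|\eta_s|^2d|\mu|$. We have $\mathcal E(t,0,w^0(t))=0$, and A1 gives

$$|\mathcal E(t,X,w)-\mathcal E(t,X',w)|\le\Big(\Gamma(t)(|X|+|X'|)+\Gamma_1(t)\mathbf 1_{w\ne w^0(t)}\Big)|X-X'|.\tag{20}$$

Here $\Gamma_1\in L_2$, and $\Gamma=C(1+|\psi|)$ in general, while $\Gamma=C$ for affine $f$.

By (7), the sums $\sum_e|X_{w_e}|^2$ are bounded in $L_{p/2}$, and $\Gamma$ lies in the dual space. Hence Lemma 3 applies to

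$$\Psi(w)=\int_{\Gamma>M}\Gamma|X_w|^2dt$$

with $\theta=2^{-j}$, $\delta=\operatorname{mes}T$, and $M=M_j$ large enough. Remove from the set $T_l$ of Theorem 1 the resulting exceptional sets with $j\ge l$, and also the set where $\Gamma+\Gamma_1>l$. The new sets $T_l$ still increase and exhaust $T$ up to a null set. All variations on $T_l$ now satisfy

$$\int_{\Gamma>M}\Gamma|X_w|^2dt\le\varepsilon_l(M)\,d(w,w^0)\quad\text{for large }M,\qquad\varepsilon_l(M)\to0\ \text{ as }M\to\infty.\tag{21}$$

Put $\Delta_j(t,\xi)=f(x^0(t)+\xi,v_j(t),t)-f(x^0(t),w^0(t),t)$. Fix a countable dense set of vectors $X$ containing zero. We retain the points $t$ that:

- belong to some $T_l$ and are density points of it;
- are $L_2$-Lebesgue points of $\Delta_j(\cdot,\xi)$ for all $j$ and all rational $\xi$;
- are Lebesgue points of $\mathcal E(\cdot,X,v_j(\cdot))$ for all $j$ and all $X$ in the chosen set.

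The remaining points form the null set of the theorem.

Choose one $l$ that serves for all the $t_i$. Let $j_\rho(t)=j_i((t-t_i)/\rho)$ for $t\in T_l$ near $t_i$, and $j_\rho(t)=0$ otherwise. Then $w_\rho(t)=v_{j_\rho(t)}(t)$ is a variation on $T_l$, and $d(w_\rho,w^0)=O(\rho^N)$. For every $\zeta\in L_2(\mathbb R^N)^m$,

$$\big\|\Delta_{j_\rho}(\cdot,I_\rho\zeta)-I_\rho\big(\Delta_{j_i}(t_i,\zeta_i)\big)_{i=1}^m\big\|_2=o(\rho^{N/2}).$$

If $\zeta$ has bounded support and finitely many rational values, this follows from the choice of the points. The general case follows by approximation, since $\Delta_j$ is $k$-Lipschitz in $\xi$.

Take $\zeta=\hat\xi$. We see that $I_\rho\hat\varphi$ solves the equation $\varphi=\Delta_{j_\rho}(t,A\varphi)$ up to an error $o(\rho^{N/2})$. By A3, it is within $o(\rho^{N/2})$ of the true increment of $f$. The functions $\hat B_s\hat\varphi$ are bounded in $L_2$ and measurable in $s$, being limits of rescalings of $B_sI_\rho\hat\varphi$. Dominated convergence in $s$ therefore gives

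$$\|X_{w_\rho}-I_\rho\hat X\|_2=o(\rho^{N/2}).\tag{22}$$

Now divide (10), written for $w_\rho$, by $\rho^N$, and fix a large $M\ge l$. On the set $\{\Gamma>M\}$ we have $w_\rho=w^0$. By (20) and (21), its contribution is $O(\varepsilon_l(M))$, uniformly in $\rho$.

The contribution of $\{\Gamma\le M\}$ tends to the left side of (19). Indeed, by (20) and (22) we may replace $X_{w_\rho}$ there by $I_\rho\hat X$. By (20) again, at the cost of an arbitrarily small error in both expressions, we may replace $\hat X$ by a function with bounded support and finitely many values from the chosen dense set. For such a function, convergence follows from the Lebesgue point and density properties.

Letting $M\to\infty$, we find that $\rho^{-N}(L(w^0)-L(w_\rho))$ tends to the left side of (19). By (13), this limit is nonpositive. Q.E.D.

We give three examples.

**Compact operators.** Here $\hat X=0$. With $m=1$, inequality (19) reads $H(v_j(t))\le H(w^0(t))$ a.e. This is the maximum condition in the form given in [1].

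**Neutral equations.** Consider

$$\dot q(t)=f(q(t),\dot q(t-h),w(t),t)$$

on $(0,1)$, with a given Lipschitz history. Let the cost and the endpoint and phase constraints depend on the values $q(s)$, and let the data satisfy A1 and A4. Put $x=(q,\dot q(\cdot-h))$, so that $A$ consists of integration and delay. Assumption A3 holds with an exponential weight.

Take the points $t_i=t_1+(i-1)h$ with $t_m<1<t_m+h$. The tangent operator of the delay moves each copy of $\mathbb R$ to the next one, and the other tangent operators vanish. Choose cell controls equal to constants $w_i\in\{v_j(t_i)\}_j$ on $[0,1]$. Then (18) and (19) become

$$\zeta_1=0,\qquad\zeta_{i+1}=f\big(q^0(t_i),\dot q^0(t_i-h)+\zeta_i,w_i,t_i\big)-\dot q^0(t_i),$$

$$\sum_{i=1}^m\psi(t_i)\cdot\big(\zeta_{i+1}-f_{\dot q}(t_i)\zeta_i\big)\le0 .$$

Thus, for almost every $t_1$, the sequence $w^0(t_i)$ is a global solution of a nonlinear discrete problem.

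**Control in the leading coefficients.** Let $T$ be a smooth bounded domain, $N\ge2$, and let $W$ and $S$ be finite. Consider the system

$$\operatorname{div}(\sigma(w)\nabla q-b)=0,\qquad q\in H_0^1,$$

where $b\in L_\infty$, and the matrices $\sigma(w)$ are symmetric with $0<\alpha I\le\sigma(w)\le I$. Let $J_s=\int F_s(\nabla q,w,t)\,dt$, with $F_s$ as in A1.

If $\Pi$ is the orthogonal projection onto $\nabla H_0^1$, then $x=\nabla q$ solves

$$x=\Pi b+\Pi\big((I-\sigma(w))x\big).$$

Here $f$ is affine and $k=1-\alpha$. The operator $\Pi$ is bounded in $L_p$ for $1<p<\infty$, and interpolation gives $\|\Pi\|_p\to1$ as $p\downarrow2$, as in Meyers' argument [22]. Hence A3 holds with some $p>2$ for *every* $\alpha>0$.

The tangent operator of $\Pi$ at any one point is the projection onto gradients in $\mathbb R^N$. This is immediate for gradients of test functions and for solenoidal test fields, which together span a dense subspace.

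Put $F=\sum\mu_sF_s$. The conjugate equation says that $\psi\in\nabla H_0^1$ and $\operatorname{div}(\sigma(w^0)\psi+F_x)=0$. Freeze $x^0$, $w^0$, $\psi$ at the point $t$. For almost every $t$, inequality (19) gives

$$\int_{\mathbb R^N}\Big(\psi\cdot(\sigma(\hat w)-\sigma(w^0))(x^0+\hat\xi)+F(x^0+\hat\xi,\hat w,t)-F(x^0,w^0,t)-F_x(x^0,w^0,t)\hat\xi\Big)d\tau\ge0 .$$

Here $\hat w$ is any bounded measurable inclusion in the homogeneous medium $w^0(t)$, and $\hat\xi\in L_2$ is the gradient field with $\operatorname{div}(\sigma(\hat w)(x^0+\hat\xi))=0$. This is a Weierstrass condition of the type found in [8, 9]. It holds with one multiplier for inclusions of all shapes and compositions, and the optimal design need only be measurable.

## 7. REGULAR MIXED CONSTRAINTS

Let $f$ and $F_s$ depend on a second control $u$, and add the constraints

$$g(z,u,w,t)=0,\qquad G(z,u,w,t)\le0,\qquad z=\vartheta(x,t).\tag{23}$$

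Denote by $V(z,t)$ the set of pairs $(u,w)$ with $w\in W(t)$, $g=0$, $G\le0$. All functions are jointly measurable, and we assume the following.

B1) The map $\vartheta$ takes values in a bounded open ball $Z$ centered at zero. It has bounded continuous derivatives in $x$ up to order three.

B2) The sets $V(z,t)$, $z\in Z$, are uniformly bounded. The functions $g$, $G$ and their derivatives in $(z,u)$ up to order four are continuous in $(z,u)$ and uniformly bounded for bounded $u$.

B3) Whenever $z\in Z$ and $(u,w)\in V(z,t)$,

$$\mathcal D\mathcal D^\top\ge cI>0,\qquad\mathcal D=\begin{pmatrix}g_u&0\\G_u&\operatorname{diag}G\end{pmatrix}.$$

Condition B3 is a uniform form of linear independence of the $u$-gradients of the equalities and the active inequalities. The next lemma is a version of Ehresmann's classical construction.

**LEMMA 4.** There is a measurable function $\kappa(z,\omega,t)$, defined for $z\in Z$ and $\omega=(u_0,w)\in V(0,t)$, such that $\omega\mapsto(\kappa(z,\omega,t),w)$ is a bijection of $V(0,t)$ onto $V(z,t)$ with measurable inverse. It has bounded continuous derivatives in $z$ up to order three.

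*Proof.* Near the admissible set, define matrices $K$, $\Theta$ by

$$\begin{pmatrix}K\\\Theta\end{pmatrix}=-\mathcal D^\top(\mathcal D\mathcal D^\top)^{-1}\begin{pmatrix}g_z\\G_z\end{pmatrix}.$$

Solve $du/d\theta=K(\theta z,u,w,t)z$ with $u(0)=u_0$. Along the solution, $dg/d\theta=0$ and $dG_j/d\theta=-(\Theta z)_jG_j$. Admissibility is therefore preserved in both directions, and the solution exists on $[0,1]$. Put $\kappa=u(1)$. The reversed flow gives the inverse. Measurability and the bounds follow from the standard theorems on dependence on parameters. Q.E.D.

Include $x$ among the components of each $y_s$, and substitute $u=\kappa(\vartheta(x,t),\omega,t)$ in $f$ and $F_s$. We obtain a problem of type P with the control $\omega(t)\in V(0,t)$, which we call the *reduced problem*. By Lemma 4, its processes correspond bijectively to the processes satisfying (23).

**THEOREM 4.** Let B1–B3 hold, and let the reduced problem satisfy A1–A4. Then every Pontryagin minimum of the problem with constraints (23) satisfies the global maximum principle for the reduced problem. In the setting of Theorem 3 it also satisfies (19).

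*Proof.* If $d(\omega,\omega^0)\to0$, then $x\to x^0$ in $L_2$ by Lemma 1. The corresponding controls $(u,w)$ are uniformly bounded and converge to $(u^0,w^0)$ in $L_1$. Hence $\omega^0$ is a local minimum of the reduced problem, and Theorems 1 and 3 apply. Q.E.D.

**Remark.** Theorem 1 is an equivalence, whereas Theorem 3 gives only a necessary condition. We do not claim that (19) implies (11). For operators outside the setting of Sec. 6, stochastic integrals among them, we leave the maximum principle in the forms (11) and (13).

## LITERATURE CITED

1. A. V. Dmitruk, "Maximum principle for the general optimal control problem with phase and regular mixed constraints," Comput. Math. Model., **4**, No. 4, 364–377 (1993).
2. L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, and E. F. Mishchenko, The Mathematical Theory of Optimal Processes, Interscience, New York (1962).
3. A. Ya. Dubovitskii and A. A. Milyutin, "Extremum problems in the presence of restrictions," Zh. Vychisl. Mat. Mat. Fiz., **5**, No. 3, 395–453 (1965).
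4. X. Li and J. Yong, Optimal Control Theory for Infinite Dimensional Systems, Birkhäuser, Boston (1995).
5. P. Lin and J. Yong, "Controlled singular Volterra integral equations and Pontryagin maximum principle," arXiv:1712.05911.
6. J. Moon, "Maximum principle for state-constrained optimal control problems of Volterra integral equations having singular and nonsingular kernels," arXiv:2203.05165.
7. B. S. Mordukhovich, Variational Analysis and Generalized Differentiation II, Springer, Berlin (2006).
8. K. A. Lurie, Applied Optimal Control Theory of Distributed Systems, Plenum, New York (1993).
9. U. E. Raitums, Optimal Control Problems for Elliptic Equations [in Russian], Zinatne, Riga (1989).
10. S. Peng, "A general stochastic maximum principle for optimal control problems," SIAM J. Control Optim., **28**, 966–979 (1990).
11. S. Tang and X. Li, "Necessary conditions for optimal control of stochastic systems with random jumps," SIAM J. Control Optim., **32**, 1447–1475 (1994).
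12. T. Wang and J. Yong, "Spike variations for stochastic Volterra integral equations," arXiv:2205.13486.
13. Y. Hamaguchi, "Global maximum principle for optimal control of stochastic Volterra equations with singular kernels: An infinite dimensional approach," arXiv:2503.07514.
14. H. O. Fattorini, Infinite Dimensional Optimization and Control Theory, Cambridge Univ. Press (1999).
15. J. Marcinkiewicz and A. Zygmund, "Quelques inégalités pour les opérations linéaires," Fund. Math., **32**, 115–121 (1939).
16. I. Ekeland, "On the variational principle," J. Math. Anal. Appl., **47**, 324–353 (1974).
17. F. H. Clarke, "The maximum principle under minimal hypotheses," SIAM J. Control Optim., **14**, 1078–1091 (1976).
18. E. M. Nikishin, "Resonance theorems and superlinear operators," Usp. Mat. Nauk, **25**, No. 6, 129–191 (1970).
19. C. B. Morrey, "Quasi-convexity and the lower semicontinuity of multiple integrals," Pacific J. Math., **2**, 25–53 (1952).
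20. I. B. Simonenko, "A new general method of investigating linear operator equations of singular integral equation type. I," Izv. Akad. Nauk SSSR, Ser. Mat., **29**, 567–586 (1965).
21. A. Bonami, "Étude des coefficients de Fourier des fonctions de $L^p(G)$," Ann. Inst. Fourier, **20**, No. 2, 335–402 (1970).
22. N. G. Meyers, "An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations," Ann. Scuola Norm. Sup. Pisa, **17**, 189–206 (1963).
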